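# A Greedy Proof of the Distributional Interpretation of Robust Optimization

Claude

*Autonomous unpublished manuscript*

Xu, Caramanis and Mannor showed that a weighted sum of worst cases over finitely many uncertainty sets, which may overlap, equals a worst-case expectation over an explicit class of distributions. We prove their theorem in full generality by cutting each admissible distribution greedily into pieces, one for each set. The inequality then holds piece by piece. The proof uses only additivity and monotonicity of the integral. It needs none of the tools behind the earlier proofs: summation by parts, the tail-integral formula, or a marriage theorem.

*Key words:* robust optimization, distributionally robust stochastic program, belief function, greedy allocation

*MSC2020 Subject Classification:* 90C17, 90C15

## 1. Introduction

Robust Optimization (RO) evaluates a decision by its worst outcome over a set of parameters. A Distributionally Robust Stochastic Program (DRSP) evaluates it by its worst expected outcome over a set of distributions. In problems built from data, each of $n$ samples has a weight $c_i$ and an uncertainty set $\mathcal Z_i\subseteq\mathbb R^m$, and the RO problem is

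$$\max_v:\ \sum_{i=1}^n c_i\inf_{\mathbf x\in\mathcal Z_i}f(v,\mathbf x).$$

The main theorem of Xu, Caramanis and Mannor [12, Theorem 2.1] identifies this objective with that of a DRSP on $\mathbb R^m$.

For disjoint sets the reason is plain. An admissible distribution consists of a piece of mass $c_i$ on each $\mathcal Z_i$, and that piece contributes at least $c_i\inf_{\mathcal Z_i}f$. When the sets overlap, they compete for the same mass. Our observation is that this competition need not be resolved. Once the sets are listed by decreasing infimum, the $k$th piece may be taken from *any of the first $k$ sets*, and there is always enough mass left in them.

**Relationship to Earlier Proofs.** We know of three routes to the theorem.

The first is summation by parts. It underlies the proof in [12], and appears in streamlined form, for nested sets, in Schuurmans and Patrinos [9, Proposition 4].

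The second is integration over level sets. The admissible distributions are those that dominate the belief function $A\mapsto\sum_{i:\mathcal Z_i\subseteq A}c_i$. The theorem is therefore a version of the classical formula for its lower expectation (Choquet [2], Dempster [3], Schmeidler [8]). See Halpern and Pucella [5, Section 2.3] for an account, and Chau et al. [1, Lemma 5] for the level-set argument.

The third is to split the distribution among the sets $\mathcal Z_i$ themselves, using a weighted marriage theorem (Hall [4], Strassen [11]; see Koperberg [7]).

Greedy allocation along a chain is also classical. It is the idea of the northwest corner rule (e.g., Hoffman [6]) and of the monotone coupling of stochastically ordered laws (e.g., Shaked and Shanthikumar [10, Section 1.A]). The ordering of the sets and their initial unions already occur in [12]. Our contribution is only to combine these two devices into a direct proof, which we have not seen in print.

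Section 2 contains the complete proof and relies on no cited result. Section 3 compares it with the three routes above, and Section 4 gives two consequences.

**Notation:** We write $\mathcal P$ for the Borel probability measures on $\mathbb R^m$, $\delta_{\mathbf x}$ for the unit mass at $\mathbf x$, and $[1:n]$ for $\{1,\dots,n\}$.

## 2. Distributional interpretation by greedy splitting

The identity holds for each decision $v$ separately, so we omit $v$.

**Theorem 2.1 (Xu, Caramanis and Mannor [12]).** *Let $f:\mathbb R^m\to\mathbb R\cup\{-\infty\}$ be measurable, let $\mathcal Z_1,\dots,\mathcal Z_n\subseteq\mathbb R^m$ be non-empty Borel sets, and let $c_1,\dots,c_n$ be positive numbers with sum $1$. Put*

$$\mathcal P_n\triangleq\Big\{\mu\in\mathcal P\ \Big|\ \mu\Big(\bigcup_{i\in S}\mathcal Z_i\Big)\ge\sum_{i\in S}c_i\ \text{ for all } S\subseteq[1:n]\Big\}.$$

*Then*

$$\sum_{i=1}^n c_i\inf_{\mathbf x\in\mathcal Z_i}f(\mathbf x)=\inf_{\mu\in\mathcal P_n}\int f\,d\mu. \tag{1}$$

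**Proof.** Write $a_i=\inf_{\mathcal Z_i}f$. For any points $\mathbf x_i\in\mathcal Z_i$, the measure $\sum_i c_i\delta_{\mathbf x_i}$ lies in $\mathcal P_n$ and gives $f$ the integral $\sum_i c_if(\mathbf x_i)$. Taking infima proves "$\ge$" in (1), and settles the case where some $a_i=-\infty$.

For the converse, fix $\mu\in\mathcal P_n$ and number the sets so that $a_1\ge\dots\ge a_n>-\infty$. Then $f\ge a_k$ on $U_k\triangleq\mathcal Z_1\cup\dots\cup\mathcal Z_k$.

For $k=1,\dots,n$ in turn, remove from what remains of $\mu$ a piece $\mu_k$ of mass $c_k$, obtained by restricting the remainder to $U_k$ and scaling it down. There is enough mass to do so, because $\mu(U_k)\ge c_1+\dots+c_k$ and only $c_1+\dots+c_{k-1}$ has been removed. The pieces have total mass $1$, so they exhaust $\mu$, and

$$\int f\,d\mu=\sum_{k=1}^n\int f\,d\mu_k\ \ge\ \sum_{k=1}^n c_ka_k. \qquad\square$$

**Remark 2.1.** In symbols, the remainders and the pieces are

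$$\rho_1=\mu,\qquad \mu_k(A)=\frac{c_k}{\rho_k(U_k)}\,\rho_k(A\cap U_k),\qquad \rho_{k+1}=\rho_k-\mu_k.$$

The count in the proof says that $\rho_k(U_k)\ge c_k>0$, so each $\rho_{k+1}$ is a non-negative measure. Atoms of $\mu$ need no special treatment.

No integrability assumption is needed either. If $a_n>-\infty$, then $\mu$ and all its pieces are concentrated on $U_n$, where $f\ge a_n$. Every integral in the proof therefore exists in $(-\infty,+\infty]$. If some $a_i=-\infty$, the finitely supported measures already make the right side of (1) equal to $-\infty$, however undefined integrals are treated.

## 3. Comparison with earlier proofs

The first paragraph of the proof is the standard argument, so only the converse is at issue. We give each earlier route in the shortest form we know, using the notation of Section 2.

**3.1 Summation by Parts.** One verifies by telescoping that

$$f\ \ge\ a_n+\sum_{k<n}(a_k-a_{k+1})\mathbf 1_{U_k}\quad\text{on }U_n.$$

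One then integrates, applies the constraints, and rearranges:

$$\int f\,d\mu\ \ge\ a_n+\sum_{k<n}(a_k-a_{k+1})\sum_{i\le k}c_i=\sum_{k=1}^n c_ka_k.$$

This is the argument of [9], applied to $-f$ and the chain $U_k$. The version in [12] also carries $\epsilon$-optimal points through the calculation. The greedy proof uses the same ordering and the same constraints. A single count of mass replaces the auxiliary function, the telescoping and the rearrangement.

**3.2 Integration over Level Sets.** One adds a constant to $f$ so that $\min_i a_i=0$, which makes $f\ge0$ almost everywhere. The set $\{f>t\}$ contains every $\mathcal Z_i$ with $a_i>t$, so

$$\int f\,d\mu=\int_0^\infty\mu(f>t)\,dt\ \ge\ \int_0^\infty\sum_{i:\,a_i>t}c_i\,dt=\sum_{i=1}^n c_ia_i.$$

This is the closest competitor. It needs no ordering, and if its first equality is quoted, it is about as short as our proof. That equality, however, is what passes from measures of sets to an integral, which is the task the theorem sets. It needs its own proof, by Tonelli's theorem or by summation by parts and a limit.

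Our gain over this route is thus in prerequisites rather than in printed length. The greedy proof needs no normalization, no second variable of integration and no such formula. It bounds each term $c_ka_k$ as it stands, exactly as in the disjoint case.

**3.3 The Marriage Theorem.** The weighted marriage theorem, applied to the finitely many cells generated by the sets, splits $\mu$ into pieces of mass $c_k$ concentrated on $\mathcal Z_k$. The last line of our proof then applies. This splitting does not depend on $f$ and is more than (1) requires. It is also harder to obtain, because greedy removal from the sets $\mathcal Z_k$ can fail.

**Example 3.1.** Take $\mathcal Z_1=\{0,1\}$, $\mathcal Z_2=\{1,2\}$, $c_1=c_2=1/2$ and $f(x)=-x$. Let $\mu$ be uniform on $\{0,1\}$, so that $\mu\in\mathcal P_2$. The first step removes $\mu/2$ and leaves only mass $1/4$ in $\mathcal Z_2$. A matching argument would have to revise that step. Our proof instead uses the mass $1/4$ left at the point $0$. This point is outside $\mathcal Z_2$, but it satisfies $f(0)\ge a_1\ge a_2$, which is all that matters.

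## 4. Implications of the proof

The splitting identifies the cases of equality.

**Corollary 4.1 (Worst-case distributions).** *Suppose every $a_i$ is finite. A measure $\mu\in\mathcal P_n$ attains the infimum in (1) if and only if the law of $f$ under $\mu$ is $\sum_i c_i\delta_{a_i}$.*

**Proof.** If $\mu$ attains the infimum, then $\int f\,d\mu_k=c_ka_k$ for every $k$. Since $f\ge a_k$ holds $\mu_k$-almost everywhere, so does $f=a_k$. Summing over $k$ gives the stated law. Conversely, that law has mean $\sum_i c_ia_i$. $\square$

For nested sets, the construction describes the whole class of distributions. This gives an elementary case of the marriage theorem and recovers [12, Corollary 5.2].

**Corollary 4.2 (Nested sets).** *Suppose $\mathcal Z_1\subseteq\dots\subseteq\mathcal Z_n$. For $\mu\in\mathcal P$, the following are equivalent:*

*(i) $\mu\in\mathcal P_n$;*

*(ii) $\mu(\mathcal Z_k)\ge c_1+\dots+c_k$ for every $k$;*

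*(iii) $\mu=\sum_k c_k\nu_k$ for some $\nu_k\in\mathcal P$ with $\nu_k(\mathcal Z_k)=1$.*

*In particular, (1) holds with the infimum taken over the measures satisfying (ii).*

**Proof.** Taking $S=[1:k]$ shows that (i) implies (ii). Under (ii), the greedy construction runs with $U_k=\mathcal Z_k$, and $\nu_k=\mu_k/c_k$ gives (iii). Under (iii), each term with $k\in S$ places mass $c_k$ on $\bigcup_{i\in S}\mathcal Z_i$, which gives (i). $\square$

## 5. Conclusion

The equivalence of RO and DRSP for overlapping uncertainty sets holds for the same reason as for disjoint ones: every admissible distribution is a sum of pieces, the $k$th of mass $c_k$, on which $f$ is at least $\inf_{\mathcal Z_k}f$. Once the sets are ordered, these pieces can be removed one after another, and no choice has to be revised. The proof uses no property of $\mathbb R^m$ and applies unchanged on any measurable space.
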